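# Nesting Archimedean copulas of different families via outer powers

Claude

*Autonomous unpublished manuscript*

## Abstract

It is investigated whether two incompatible Archimedean generators can be nested after an outer power transformation of the inner one, and which of the classical families need no transformation at all. First, the families of Ali-Mikhail-Haq, Frank, and Joe are shown to nest into one another in this order, with exact parameter ranges. Second, a general nesting result is proven for generators of infinitely divisible distributions, under a regularity condition on the outer generator. Some outer power of the inner copula can be nested if and only if some outer power of it is more concordant than the outer copula. The required power lies between $L$ and $2+10(M+1)L$, where $L$ is computed from the two Kendall distribution functions and $M$ is the regularity constant. The order $ML$ cannot be improved. Third, all 90 ordered combinations of ten standard families are classified. Exactly 29 of them can be nested in all dimensions for some nondegenerate parameters, in contrast to the seven listed in the literature. For 18 of them the exact parameter range is given.

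**Keywords**

Nested Archimedean copulas, sufficient nesting condition, outer power transformation, Bernstein functions, Kendall distribution function.

**AMS subject classifications**

Primary 62H05; secondary 60E07, 60E10, 65C10.

## 1 Introduction

Nested Archimedean copulas assign one generator to a group of variables and another to the dependence between groups. Their flexibility depends on which generators may be combined. The usual criterion, due to Joe (1997) and McNeil (2008), asks that $\psi_0^{-1}\circ\psi_1$ have a completely monotone derivative, where $\psi_0$ is the outer generator, or *parent*, and $\psi_1$ is the inner one, or *child*. This amounts to infinitely many inequalities.

Few pairs from different families are known to satisfy them. Hofert (2008) found seven combinations among the ten completely monotone families of Nelsen (2007), and Hofert (2009) developed sampling algorithms for these. Górecki et al. (2017, Table 2) list the seven as all such combinations. None involves a Frank, Gumbel, or Joe copula. Hering et al. (2010) construct the compatible children of a given parent from Lévy subordinators, which does not decide whether a prescribed child is among them.

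Hofert (2008, 2009) also obtains nested copulas from the transformation $\psi((c^\vartheta+t)^{1/\vartheta}-c)$, whose case $c=0$ is the outer power. There, parent and child are transforms of the same generator. Górecki et al. (2021) allow different generators, provided that they are compatible before the transformation. We ask whether the transformation can *create* compatibility. Given an arbitrary parent and an arbitrary child, is there an outer power of the child that can be nested, and how large must it be?

In this paper, we answer this question for generators of infinitely divisible distributions, assuming that a constant $M$ attached to the parent is finite. All ten families meet these assumptions. The only obstruction is the obvious one, namely that a child must be more concordant than its parent. Quantitatively, an inequality between first derivatives implies all the higher ones once the power is increased by a factor of order $M+1$, and this order is optimal. We further determine all pairs of the ten families that can be nested in all dimensions. There are 29. In particular, a single copula may have an Ali-Mikhail-Haq, a Frank, a Joe, and a Gumbel generator on four successive levels.

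The closest analytic results we know of concern Bernstein functions. Bertoin et al. (2004) show that a critical or subcritical branching mechanism composed with $t^\alpha$, $\alpha\le1/2$, is a Bernstein function. In our terms, this nests Gumbel copulas in parents generated by certain first-passage times. Gomilko and Tomilov (2015, Appendix) show that $\Phi(t^\alpha)^{1/\alpha}$ is a Bernstein function if $\Phi$ is one and $\alpha\le1/2$. This is the case of a Gumbel parent in Theorem 3.6 below.

Section 2 provides notation and tools. Section 3.1 treats the three discrete families, Section 3.2 contains the general nesting result, and Section 3.3 gives the classification. Section 4 shows how some of the new copulas can be sampled, and Section 5 concludes.

## 2 Nesting conditions for Archimedean generators

Let $\Psi_\infty$ be the class of Laplace-Stieltjes transforms $\psi=\mathcal{LS}[F]$ of distributions $F$ on $(0,\infty)$. We abbreviate "completely monotone" by c.m. A *Bernstein function* is a nonnegative function on $(0,\infty)$ with c.m. derivative. We write $\psi\in\Psi_{\mathrm{id}}$ if $F$ is infinitely divisible, i.e. if $\Phi=-\log\psi$ is a Bernstein function. The following facts are used freely, see Schilling et al. (2012). Products and pointwise limits of c.m. functions are c.m., and positive c.m. functions are log-convex. A c.m. function of a Bernstein function is c.m. Finally, $e^{-P}$ is c.m. whenever $P'$ is.

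The *node* of $\psi_0,\psi_1\in\Psi_\infty$ is $g=\psi_0^{-1}\circ\psi_1$. We call $\psi_1$ *nestable* in $\psi_0$ if

$$C(\mathbf u)=\psi_0\big(\psi_0^{-1}(u_1)+g(\psi_1^{-1}(u_2)+\dots+\psi_1^{-1}(u_d))\big)\tag{1}$$

is a copula for every $d\ge2$. We write $\psi_0\preceq\psi_1$ if $g'$ is c.m. This is the *sufficient nesting condition*. It is transitive, since compositions of Bernstein functions are Bernstein functions.

**Theorem 2.1 (Joe (1997), McNeil (2008))**
If $\psi_i\preceq\psi_j$ for every parent $\psi_i$ and child $\psi_j$ in a nested Archimedean structure, then the structure defines a copula.

All our positive results establish $\preceq$, so they apply to arbitrary trees. All our negative results exclude nestability, so they do not merely reflect the failure of a sufficient condition. In a fixed dimension more pairs may be admissible, see Hofert and Pham (2013) and Rezapour (2015).

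Table 1 lists the families under consideration, all of which belong to $\Psi_{\mathrm{id}}$. We omit the degenerate left endpoints of the parameter ranges, which give the independence copula or a Clayton copula. Within each family other than 14, $\vartheta_0\le\vartheta_1$ implies $\psi_0\preceq\psi_1$, see Hofert (2008).

| Family | $\vartheta$ | $\psi(t)$ | $\psi^{-1}(u)$ |
|---|---|---|---|
| A | $(0,1)$ | $(1-\vartheta)/(e^t-\vartheta)$ | $\log(\vartheta+(1-\vartheta)/u)$ |
| F | $(0,\infty)$ | $-\log(1-(1-e^{-\vartheta})e^{-t})/\vartheta$ | $-\log((1-e^{-\vartheta u})/(1-e^{-\vartheta}))$ |
| J | $(1,\infty)$ | $1-(1-e^{-t})^{1/\vartheta}$ | $-\log(1-(1-u)^\vartheta)$ |
| 13 | $(1,\infty)$ | $\exp(1-(1+t)^{1/\vartheta})$ | $(1-\log u)^\vartheta-1$ |
| G | $(1,\infty)$ | $\exp(-t^{1/\vartheta})$ | $(-\log u)^\vartheta$ |
| C | $(0,\infty)$ | $(1+t)^{-1/\vartheta}$ | $u^{-\vartheta}-1$ |
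| 12 | $(1,\infty)$ | $(1+t^{1/\vartheta})^{-1}$ | $(1/u-1)^\vartheta$ |
| 14 | $(1,\infty)$ | $(1+t^{1/\vartheta})^{-\vartheta}$ | $(u^{-1/\vartheta}-1)^\vartheta$ |
| 19 | $(0,\infty)$ | $\vartheta/\log(t+e^\vartheta)$ | $e^{\vartheta/u}-e^\vartheta$ |
| 20 | $(0,\infty)$ | $(\log(t+e))^{-1/\vartheta}$ | $\exp(u^{-\vartheta})-e$ |

**Table 1** The families of Ali-Mikhail-Haq (A), Frank (F), Joe (J), Gumbel (G), and Clayton (C), and five families numbered as in Nelsen (2007).

Our negative results rest on the following necessary condition.

**Lemma 2.2**
Let $\psi_1$ be nestable in $\psi_0=\mathcal{LS}[F_0]$, and let $v_0\ge0$ be the left endpoint of the support of $F_0$.

(1) The function $g'e^{-v_0g}$ is c.m.

(2) The node $g$ is concave. If it extends real-analytically to $(-\sigma,\infty)$ for some $\sigma>0$, the extension is concave as well.

*Proof*
By (1), $\psi_0(s+g(t_2+\dots+t_d))$ is a smooth survival function on $(0,\infty)^d$, so its mixed derivative has sign $(-1)^d$. As $d$ is arbitrary, $t\mapsto\psi_0''(s+g(t))g'(t)$ is c.m. for every $s>0$. As $s\to\infty$, the probability measures proportional to $v^2e^{-sv}\,dF_0(v)$ converge weakly to the point mass at $v_0$. Hence $\psi_0''(s+x)/\psi_0''(s)\to e^{-v_0x}$, which gives Part (1).

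It follows that $g'$ is c.m. if $v_0=0$ and that $e^{-v_0g}$ is c.m. if $v_0>0$. The Laplace transform of a positive measure is singular at its abscissa of convergence, see Widder (1941, Chapter II, Theorem 5b). The function in question is therefore c.m. on all of $(-\sigma,\infty)$. In the first case $g'$ is decreasing, and in the second $e^{-v_0g}$ is log-convex. □

For the positive results, let $\Sigma_\gamma=\{z\ne0:|\arg z|<\gamma\}$. Call $P:(0,\infty)\to\mathbb R$ a *Pick function* if it is the continuous boundary value of a function that is holomorphic on the upper half-plane and has nonnegative imaginary part there. Parts (1) and (2) of the next lemma are classical.

**Lemma 2.3**

(1) The derivative of a Pick function is c.m.

(2) A nonzero Bernstein function maps $\Sigma_\gamma$ into itself for every $\gamma\le\pi/2$.

(3) Let $\vartheta>1$. Let $Q$ be holomorphic and zero-free on $\Sigma_{\pi/\vartheta}$ and positive on $(0,\infty)$, with $|\arg Q|\le\pi(1-1/\vartheta)$. Then $t^{1/\vartheta-1}/Q(t^{1/\vartheta})$ is c.m.

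*Proof*
The Nevanlinna representation gives $P'(t)=a+\int_{[0,\infty)}(t+r)^{-2}\rho(dr)$ with $a\ge0$ and a positive measure $\rho$, see Schilling et al. (2012, Chapter 6). This is Part (1).

Next, let $h$ be harmonic on $\Sigma_\gamma$ and zero on $(0,\infty)$, with $|h|\le B$. On either half of the sector, the functions $B|\arg z|/\gamma\pm h$ are bounded and harmonic. They have nonnegative lower limits at all boundary points except possibly $0$ and $\infty$. Lindelöf's maximum principle yields

$$|h(z)|\le B|\arg z|/\gamma.\tag{2}$$

A nonzero Bernstein function has positive real part on $\Sigma_{\pi/2}$ by its Lévy-Khintchine representation. Applying (2) to its argument gives Part (2). Applying (2) to $\arg Q$ shows that $P(t)=(1-1/\vartheta)\log t+\log Q(t^{1/\vartheta})$ is a Pick function. Thus $e^{-P}$ is c.m., which is Part (3). □

We will also use the following *cone property*. A sum or integral of nonzero numbers whose arguments lie in a closed interval of length less than $\pi$ is nonzero, and its argument lies in the same interval.

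## 3 Nesting generators of different families

### 3.1 The families of Ali-Mikhail-Haq, Frank, and Joe

For a generator $\psi=e^{-\Phi}$, put $q(u)=\Phi'(\psi^{-1}(u))=-1/(u(\psi^{-1})'(u))$. Every node then satisfies $g'(t)=q_1(u)/q_0(u)$ with $u=\psi_1(t)$. Direct computation gives

$$q_{\mathrm A}(u)=1+\frac{\vartheta u}{1-\vartheta},\qquad q_{\mathrm F}(u)=\int_0^1e^{s\vartheta u}ds,\qquad q_{\mathrm J}(u)=\int_0^1\Big(s+\frac{1-s}{1-u}\Big)^{\vartheta-1}ds.\tag{3}$$

For these three families, let $\kappa=q'(0)$, i.e.

$$\kappa_{\mathrm A}=\frac{\vartheta}{1-\vartheta},\qquad\kappa_{\mathrm F}=\frac\vartheta2,\qquad\kappa_{\mathrm J}=\frac{\vartheta-1}2.$$

In each case, $\kappa=\mathbb P(V=2)/\mathbb P(V=1)^2$ for $V\sim F$. With the following lemma we show that these two probabilities decide nestability.

**Lemma 3.1**
Let $\phi$ be analytic at $0$ with $\phi(0)=0<\phi'(0)$. Suppose that $B(z)=(1-z)\phi''(z)/\phi'(z)$ has nonnegative Taylor coefficients with sum at most one. Then all Taylor coefficients of $S(z)=z\phi'(z)/\phi(z)$ lie in $[0,1]$.

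*Proof*
Write $R(z)=zB(z)/(1-z)=\sum_{n\ge1}r_nz^n$, so that $0\le r_1\le r_2\le\dots\le1$. Write $S(z)=1+\sum_{n\ge1}s_nz^n$. Logarithmic differentiation gives $zS'=S(1+R-S)$, i.e.

$$(n+1)s_n=r_n+\sum_{j=1}^{n-1}s_j(r_{n-j}-s_{n-j}).$$

If $0\le s_j\le r_j$ for all $j<n$, the right-hand side lies in $[0,nr_n]$. By induction, $0\le s_n\le r_n$ for all $n$. □

In a family combination, the parent is always named first.

**Theorem 3.2**
For the combinations (A,F), (A,J), and (F,J), the following are equivalent: $\psi_1$ is nestable in $\psi_0$; $\psi_0\preceq\psi_1$; $\kappa_0\le\kappa_1$.

*Proof*
As $u=\psi_1(t)\to0$, we have $g'(t)=1+(\kappa_1-\kappa_0)u+\mathcal O(u^2)$. By Lemma 2.2, nestability therefore requires $\kappa_0\le\kappa_1$.

It remains to derive $\psi_0\preceq\psi_1$ from this inequality. By transitivity, we may increase $\vartheta_0$ until $\kappa_0=\kappa_1=\kappa$. Then $e^{-g(t)}$ is a constant multiple of $\phi(pe^{-t})$, where $p$ and $\phi$ are as follows.

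For (A,F), $p=1-e^{-\vartheta_1}$ and $\phi=\ell/(2+\ell)$ with $\ell=-\log(1-z)$. Here

$$B=1-\frac2{2+\ell}=\phi.$$

For the other two combinations, $p=1$. Put $\alpha=1/\vartheta_1$ and $u=1-(1-z)^\alpha$, and note that $2\kappa\alpha=1-\alpha$. For (A,J), $\phi=(1+\kappa)u/(1+\kappa u)$ and

$$B=1-\alpha-\frac{2\kappa\alpha(1-u)}{1+\kappa u}=(1-\alpha)\phi.$$

For (F,J), $\phi=1-e^{-2\kappa u}$ and

$$B=1-\alpha-2\kappa\alpha(1-u)=(1-\alpha)u.$$

In the last case Lemma 3.1 applies, since $u$ is a probability generating function. In the first two cases, $\phi''=a\phi\phi'/(1-z)$ with $a\in(0,1]$, so the coefficients of $\phi$ are nonnegative by induction. Since $\phi$ is analytic along $[0,1)$, Pringsheim's theorem shows that its series converges there. Since $\phi\le1$ on $[0,1)$, the coefficients sum to at most one, and Lemma 3.1 applies again.

In all cases the series of $S$ converges on $[0,1)$. Hence $g'(t)=S(pe^{-t})=1+\sum_{n\ge1}s_np^ne^{-nt}$ is c.m. □

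### 3.2 Outer powers and a general nesting result

For $\vartheta\ge1$, denote the outer power of a generator by $\psi^{[\vartheta]}(t)=\psi(t^{1/\vartheta})$. Given $\psi_i=e^{-\Phi_i}\in\Psi_{\mathrm{id}}$, $i\in\{0,1\}$, let $f=\psi_0^{-1}\circ\psi_1$ and define

$$L=\sup_{x>0}\frac{xf'(x)}{f(x)}=\sup_{0<u<1}\frac{K_1(u)-u}{K_0(u)-u},\qquad M=\sup_{x>0}\frac{x|\Phi_0''(x)|}{\Phi_0'(x)}.\tag{4}$$

Here $K_i(u)=u-\psi_i^{-1}(u)\,\psi_i'(\psi_i^{-1}(u))$ is the Kendall distribution function of the bivariate copula generated by $\psi_i$, see Genest and Rivest (1993). Note that $M$ depends on the parent only.

**Theorem 3.3**
Let $\psi_0,\psi_1\in\Psi_{\mathrm{id}}$.

(1) If $\psi_1^{[\vartheta]}$ is nestable in $\psi_0$, then $\vartheta\ge L$.

(2) If $L$ and $M$ are finite and $\vartheta\ge2+10(M+1)L$, then $\psi_0\preceq\psi_1^{[\vartheta]}$.

(3) For every $\ell\ge2$ there is a pair with $L<\infty$ and $\ell/2\le M\le\ell$ for which nestability of $\psi_1^{[\vartheta]}$ in $\psi_0$ requires $\vartheta\ge ML/8$.

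*Proof*
The node of $\psi_0$ and $\psi_1^{[\vartheta]}$ is $g(t)=f(t^{1/\vartheta})$. If it is concave, then $tg'(t)\le g(t)$, i.e. $xf'(x)\le\vartheta f(x)$. Part (1) thus follows from Lemma 2.2.

For Part (2), differentiate $\Phi_0\circ f=\Phi_1$ to obtain

$$g'(t)=\frac1\vartheta\,\Phi_1'(t^{1/\vartheta})\,\frac{t^{1/\vartheta-1}}{Q(t^{1/\vartheta})},\qquad Q=\Phi_0'\circ f=q_0\circ\psi_1.\tag{5}$$

The factor $\Phi_1'(t^{1/\vartheta})$ is c.m., and $\vartheta>2$. By Lemma 2.3 (3), it suffices to extend $Q$ holomorphically to $\Sigma_{\pi/\vartheta}$ with positive real part.

We first find a sector on which $\Phi_0$ is injective. Define $\beta\in(0,\pi/2]$ by $\cot\beta=M$, and write $\Phi_0'(z)=\int e^{-zs}\mu(ds)$ for a positive measure $\mu$ on $[0,\infty)$. Since $\cos r\ge1-|r|$,

$$\operatorname{Re}\Phi_0'(y+i\eta)\ge\Phi_0'(y)-|\eta|\,|\Phi_0''(y)|\ge\Phi_0'(y)(1-M|\eta|/y)>0$$

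for $y+i\eta\in\Sigma_\beta$. This sector is convex, so every difference quotient of $\Phi_0$ on it is an average of $\Phi_0'$ and has positive real part. Hence $\Phi_0$ is injective on $\Sigma_\beta$.

Next we bound the image from below. For $y>0$, the map $\zeta\mapsto y((1+\zeta)/(1-\zeta))^{2\beta/\pi}$ takes the unit disc conformally onto $\Sigma_\beta$ and has derivative $4\beta y/\pi$ at $0$. By Koebe's one-quarter theorem, see Duren (1983), the image of an injective holomorphic function $H$ on the unit disc contains the open disc of radius $|H'(0)|/4$ about $H(0)$. Therefore

$$\Phi_0(\Sigma_\beta)\supseteq\Big\{w:|w-\Phi_0(y)|<\frac\beta\pi\,y\Phi_0'(y)\Big\}.\tag{6}$$

The function $1/r-\cot r$ increases to $2/\pi$ on $(0,\pi/2]$. This gives $1/\beta\le M+1$ and

$$\cot(\pi/\vartheta)\ge(\vartheta-2)/\pi\ge\pi(M+1)L\ge\pi L/\beta.$$

Now let $z=x+i\eta\in\Sigma_{\pi/\vartheta}$ and $y=f(x)$. Then $\Phi_1(x)=\Phi_0(y)$, and $x\Phi_1'(x)\le Ly\Phi_0'(y)$ by (4). Since $|\Phi_1'|\le\Phi_1'(x)$ on the vertical line through $x$,

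$$|\Phi_1(z)-\Phi_0(y)|\le|\eta|\,\Phi_1'(x)<\tan(\pi/\vartheta)\,x\Phi_1'(x)\le\frac\beta\pi\,y\Phi_0'(y).$$

By (6), $\Phi_1(\Sigma_{\pi/\vartheta})\subseteq\Phi_0(\Sigma_\beta)$. Thus $f=\Phi_0^{-1}\circ\Phi_1$ extends to a holomorphic map from $\Sigma_{\pi/\vartheta}$ into $\Sigma_\beta$, and $\operatorname{Re}Q=\operatorname{Re}\Phi_0'\circ f>0$. This proves Part (2).

For Part (3), let $\varepsilon=e^{-\ell}<1/6$, $\Phi_0(y)=1-e^{-y}+\varepsilon y$, and $\Phi_1(x)=x$. Then $F_0$ is a Poisson distribution shifted by $v_0=\varepsilon$, and $M=\sup_y y/(1+e^{y-\ell})\in[\ell/2,\ell]$. Further,

$$L=\sup_{y>0}\frac{\Phi_0(y)}{y\Phi_0'(y)}\le1+\sup_{y>0}\frac{1-e^{-y}}{y(e^{-y}+\varepsilon)}\le1+\frac1{\varepsilon\ell}\le\frac2{\varepsilon\ell}.$$

Here the middle fraction is bounded by $(e^y-1)/y$ for $y\le\ell$ and by $1/(\varepsilon y)$ for $y\ge\ell$. Hence $ML\le2/\varepsilon$.

Suppose that $\psi_1^{[\vartheta]}$ is nestable in $\psi_0$, so that $g'e^{-\varepsilon g}$ is log-convex by Lemma 2.2. With $\alpha=1/\vartheta$, $x=t^\alpha$, and $\lambda=\log f'-\varepsilon f$, this reads

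$$0\le t^2\frac{d^2}{dt^2}\log\big(g'(t)e^{-\varepsilon g(t)}\big)=1-\alpha-\alpha(1-\alpha)x\lambda'(x)+\alpha^2x^2\lambda''(x).\tag{7}$$

In terms of $p=e^{-f(x)}$, we have $f'=1/(p+\varepsilon)$ and

$$\lambda'=\frac p{(p+\varepsilon)^2}-\frac\varepsilon{p+\varepsilon},\qquad\lambda''=-\frac{p(\varepsilon-p)}{(p+\varepsilon)^4}-\frac{p\varepsilon}{(p+\varepsilon)^3}.$$

Choose $x$ such that $p=\varepsilon/5$. Then $x=1-\varepsilon/5+\varepsilon f(x)\ge1$, $\lambda'=5/(36\varepsilon)-5/6\ge0$, and $\lambda''\le-(5/(18\varepsilon))^2$. Now (7) implies $\vartheta\ge5/(18\varepsilon)\ge ML/8$. □

**Remark 3.4**

(1) Log-convexity of $\Phi_0'$ and integration of the bound defining $M$ give, respectively,

$$\frac{x|\Phi_0''(x)|}{\Phi_0'(x)}\le2\log\frac{\Phi_0'(x/2)}{\Phi_0'(x)}\qquad\text{and}\qquad\Phi_0'(x/2)\le2^M\Phi_0'(x).\tag{8}$$

So $M<\infty$ whenever $\Phi_0'$ is regularly varying at $0$ and at $\infty$. This holds for every generator in Table 1.

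(2) If $F_0$ is self-decomposable, its Lévy density is $k(s)/s$ with $k$ decreasing. With drift $a$, the function $x\Phi_0'(x)=ax+\int_0^\infty e^{-r}k(r/x)\,dr$ is then increasing, so $M\le1$. For all such parents the required power lies between $L$ and $2+20L$.

The next result gives the qualitative answer to our question. For Gumbel children it needs no assumption on $M$. It also covers the transformation of Hofert (2009) with $c>0$.

**Corollary 3.5**
Let $\psi_0,\psi_1\in\Psi_{\mathrm{id}}$.

(1) If $M<\infty$, the following are equivalent.

- (a) $\psi_0\preceq\psi_1^{[\vartheta]}$ for all sufficiently large $\vartheta$.
- (b) $\psi_1^{[\vartheta]}$ is nestable in $\psi_0$ for some $\vartheta$.
- (c) For some $\vartheta$, the bivariate copula generated by $\psi_1^{[\vartheta]}$ is pointwise at least as large as the one generated by $\psi_0$.
- (d) $L<\infty$.

(2) Some Gumbel generator is nestable in $\psi_0$ if and only if $L_0=\sup_y\Phi_0(y)/(y\Phi_0'(y))$ is finite. In this case, $\psi_0\preceq\psi^{[\vartheta]}$ for every $\psi\in\Psi_{\mathrm{id}}$ and every $\vartheta\ge2+10L_0(1+2\log(2L_0))$.

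(3) Suppose that $L,M<\infty$ and that $F_0$ and $F_1$ have a finite exponential moment of some positive order. Then, for every sufficiently small $c>0$, we have $\psi_0\preceq\psi_1((c^\vartheta+\cdot\,)^{1/\vartheta}-c)$ for all sufficiently large $\vartheta$.

*Proof*
In Part (1), (a) implies (b) by Theorem 2.1, and (d) implies (a) by Theorem 3.3. Statement (c) says that $g(t)=f(t^{1/\vartheta})$ is subadditive, so it follows from (b) by concavity. If (c) holds, then $f(rx)\ge f(x)/2$ for $r=2^{-1/\vartheta}$. With $y=f(x)$, concavity of $\Phi_0$ and $\Phi_1$ together with (8) gives

$$(1-r)x\Phi_1'(x)\le\Phi_1(x)-\Phi_1(rx)\le\Phi_0(y)-\Phi_0(y/2)\le2^{M-1}y\Phi_0'(y).$$

Hence $L\le2^{M-1}/(1-r)$.

In Part (2), necessity is Theorem 3.3 (1) with $\psi_1(t)=e^{-t}$. Conversely, every child in $\Psi_{\mathrm{id}}$ satisfies $x\Phi_1'(x)\le\Phi_1(x)$, so $L\le L_0$. Moreover, $\Phi_0'(x/2)\le2\Phi_0(x)/x\le2L_0\Phi_0'(x)$, so $M\le2\log(2L_0)$ by (8). Now apply Theorem 3.3 (2).

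In Part (3), both generators are analytic near $0$. For small $c>0$, choose $c_0>0$ with $\psi_0(-c_0)=\psi_1(-c)$. The functions $\psi_0(x-c_0)/\psi_0(-c_0)$ and $\psi_1(x-c)/\psi_1(-c)$ belong to $\Psi_{\mathrm{id}}$ and have node $\hat f(x)=f(x-c)+c_0$. For this pair, the two ratios in (4) are continuous on $[0,\infty)$, and for large $x$ they are at most $2L$ and $2M$. By Theorem 3.3, $\hat g(s)=\hat f(s^{1/\vartheta})$ has a c.m. derivative for large $\vartheta$. The node in question is $\hat g(c^\vartheta+t)-c_0$. □

The children in Part (3) have a finite derivative at $0$ and hence no upper tail dependence. So the tail dependence introduced by an outer power is not what makes nesting possible.

For specific parents, Equation (5) yields much better constants. For $\vartheta\ge2$, put

$$b(\vartheta)=\pi(1-1/\vartheta)\cot(\pi/\vartheta),\qquad b_{\mathrm F}(\vartheta)=\max\{\pi/2,\ e\,b(\vartheta)\}.$$

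**Theorem 3.6**
Let $\vartheta\ge2$. Then $\psi_0\preceq\psi_1^{[\vartheta]}$ for every $\psi_1\in\Psi_{\mathrm{id}}$ in each of the following cases.

(1) $\psi_0$ belongs to family J, G, or 13, and $\vartheta_0\le\vartheta$.

(2) $\psi_0$ belongs to family F, and $\vartheta_0\le b_{\mathrm F}(\vartheta)$.

(3) $\psi_0$ belongs to family A, and $\kappa_0\le\exp(b(\vartheta))$.

*Proof*
Put $\omega=\pi(1-1/\vartheta)\in[\pi/2,\pi)$. For $z\in\Sigma_{\pi/\vartheta}$, let $w=\Phi_1(z)$ and $u=e^{-w}$. By Lemma 2.3 (2), both $w$ and $1-u$ lie in $\Sigma_{\pi/\vartheta}$. By (5) and Lemma 2.3 (3), it suffices to show that $Q=q_0(u)$ is nonzero with $|\arg Q|\le\omega$.

For G and 13, $Q$ equals $w^{1-\vartheta_0}/\vartheta_0$ and $(1+w)^{1-\vartheta_0}/\vartheta_0$, respectively, and $(\vartheta_0-1)\pi/\vartheta\le\omega$. For J, the arguments of the integrand in (3) lie between $0$ and $-(\vartheta_0-1)\arg(1-u)$. The latter has modulus at most $\omega$, so the cone property applies.

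For F, the arguments of the integrand lie between $0$ and $\vartheta_0\operatorname{Im}u$. We have $|\operatorname{Im}u|\le1$. If $\vartheta>2$, we also have

$$|\operatorname{Im}u|\le e^{-\operatorname{Re}w}\operatorname{Re}w\,\tan(\pi/\vartheta)\le\tan(\pi/\vartheta)/e.$$

Hence $\vartheta_0|\operatorname{Im}u|\le\omega$, and the cone property applies again.

For A, $Q=1+\kappa_0e^{-w}$. If $\operatorname{Re}w>b(\vartheta)$, then $\operatorname{Re}Q>0$. Otherwise $|\operatorname{Im}w|<\omega$, and $Q$ is a sum of two numbers with arguments $0$ and $-\operatorname{Im}w$. □

### 3.3 All combinations of the ten families

**Theorem 3.7**
Consider the 90 ordered pairs of different families in Table 1, with the parameter ranges given there.

(1) For the 29 combinations in Table 2, the stated condition implies $\psi_0\preceq\psi_1$.

(2) For the 18 combinations marked as exact, the condition is also necessary for nestability. For (J,G), it is necessary whenever $\vartheta_1\ge2$.

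(3) For the other 61 combinations, $\psi_1$ is not nestable in $\psi_0$ for any parameters.

(4) Within family 14, both nestability and $\psi_0\preceq\psi_1$ are equivalent to $\vartheta_0\le\vartheta_1$.

| Family combination | Condition | Exact |
|---|---|---|
| (A,F) | $\vartheta_1\ge2\vartheta_0/(1-\vartheta_0)$ | yes |
| (A,J) | $\vartheta_1\ge(1+\vartheta_0)/(1-\vartheta_0)$ | yes |
| (F,J) | $\vartheta_1\ge1+\vartheta_0$ | yes |
| (A,12), (A,14), (A,19)† | none | yes |
| (A,C)†, (A,20)† | $\vartheta_1\ge1$ | yes |
| (C,14)‡, (C,19)† | $\vartheta_0\le1$ | yes |
| (C,12)‡, (C,20)†, (J,12), (J,14), (G,12), (G,14), (13,G), (14,12) | $\vartheta_0\le\vartheta_1$ | yes |
| (J,G) | $\vartheta_1\ge\max\{2,\vartheta_0\}$ | |
| (A,G) | $\vartheta_1\ge2$, $\kappa_0\le\exp(b(\vartheta_1))$ | |
| (A,13) | $\vartheta_1\ge2$, $e\kappa_0\le\exp(b(\vartheta_1))$ | |
| (F,G), (F,12), (F,14) | $\vartheta_1\ge2$, $\vartheta_0\le b_{\mathrm F}(\vartheta_1)$ | |
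| (F,13) | $\vartheta_1\ge2$, $e\vartheta_0\le b_{\mathrm F}(\vartheta_1)$ | |
| (13,12), (13,14) | $\vartheta_0\le\vartheta_1$ | |
| (19,20), (20,19) | $\vartheta_0\le1\le\vartheta_1$ | |

**Table 2** All nestable family combinations. Those marked † appear in Hofert (2008, 2009) with the same sufficient condition. Those marked ‡ appear there with the smaller ranges $\vartheta_0\le1$ for (C,12) and $\vartheta_0\vartheta_1\le1$ for (C,14).

*Proof*
We begin with sufficiency. The combinations marked † are known, and the first three rows are Theorem 3.2. The generators of G, 12, and 14 are outer powers of order $\vartheta_1$ of generators in $\Psi_{\mathrm{id}}$. Theorem 3.6 therefore covers (J,G), (A,G), (F,G), (F,12), and (F,14).

The generator of family 13 is $e$ times the Gumbel generator evaluated at $1+t$. Further, $q_{\mathrm A}$ and $q_{\mathrm F}$ depend only on the product $\kappa u$. The derivative of the node of (A,13) or (F,13) at $t$ thus equals that of (A,G) or (F,G) at $1+t$, with $\kappa_0$ replaced by $e\kappa_0$. This settles these two combinations.

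For the next group we show that the node is a Pick function. Let $\operatorname{Im}t>0$ and $w=t^{1/\vartheta_1}$, so that $0<\arg(1+w)<\arg w<\pi/\vartheta_1$. The nodes of (C,12) and (13,G) equal $(1+w)^{\vartheta_0}-1$, and that of (C,14) equals $(1+w)^{\vartheta_0\vartheta_1}-1$. Under the stated conditions they have positive imaginary part.

For $\gamma\in[0,\vartheta_1]$, let $h_\gamma=w\int_0^1(1+sw)^{\gamma-1}ds$. This equals $((1+w)^\gamma-1)/\gamma$ for $\gamma>0$ and $\log(1+w)$ for $\gamma=0$. By the cone property,

$$0<\arg h_\gamma\le\arg w+\max\{\gamma-1,0\}\arg(1+w)<\max\{\gamma,1\}\,\pi/\vartheta_1.\tag{9}$$

The nodes of (G,12), (G,14), (14,12), and (14,14) are positive multiples of $h_\gamma^{\vartheta_0}$, with $\gamma=0$, $0$, $1/\vartheta_0$, and $\vartheta_1/\vartheta_0$, respectively. By (9), they are Pick functions if $\vartheta_0\le\vartheta_1$.

For (J,12) and (J,14), we have $\psi_1=(1+w)^{-\gamma}$ with $\gamma=1$ and $\gamma=\vartheta_1$, respectively. Thus $1-\psi_1=\gamma h_\gamma(1+w)^{-\gamma}$ has positive imaginary part, and by (9) its argument is at most $\arg w-\arg(1+w)<\pi/\vartheta_1$. If $\vartheta_0\le\vartheta_1$, then $(1-\psi_1)^{\vartheta_0}$ lies in the upper half-plane, and so does $g=-\log(1-(1-\psi_1)^{\vartheta_0})$.

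The remaining six combinations follow by transitivity. For (A,12) and (A,14), pass through the Clayton generator with parameter one. For (13,12) and (13,14), pass through G. For (19,20) and (20,19), pass through the generator with parameter one, which these two families share.

We turn to necessity. Write $\varphi_i=\psi_i^{-1}$ and $u=\psi_1(t)$. By Lemma 2.2, nestability has two consequences.

- (i) The ratio $g(t)/t=\varphi_0(u)/\varphi_1(u)$ stays bounded as $u\downarrow0$.
- (ii) The ratio $g'(t)=\varphi_0'(u)/\varphi_1'(u)$ is nondecreasing in $u$, also on any analytic continuation beyond $u=1$. In particular, it cannot tend to zero as $u$ increases.

As $u\downarrow0$, the families fall into four classes of increasing growth. The order of $\varphi$ is $\log(1/u)$ for A, F, and J, and $\log^\vartheta(1/u)$ for 13 and G. It is a power of $1/u$ for C, 12, and 14, with exponents $\vartheta$, $\vartheta$, and $1$. It exceeds every power for 19 and 20. By (i), the parent cannot belong to a later class than the child, which excludes $6+15+16=37$ combinations. Condition (i) also excludes (12,14), and it proves necessity for (C,12), (C,14), and (13,G).

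As $u\uparrow1$, $|\varphi'(u)|$ is of order $(1-u)^{\vartheta-1}$ for J, G, 12, and 14, and it has a positive limit for the other six families. By (ii), a parent from the first group admits no child from the second. This excludes $6+4+3+3=16$ further combinations. If both generators belong to the first group, (ii) requires $\vartheta_0\le\vartheta_1$. This proves necessity for (J,G), (J,12), (J,14), (G,12), (G,14), (14,12), and (14,14).

For A, C, F, 19, and 20, the function $\varphi$ is analytic on $(0,\infty)$ with negative derivative and has a finite limit at $\infty$. We may thus let $u\to\infty$ in (ii). The order of $|\varphi'(u)|$ is $u^{-2}$ for A and 19, $u^{-\vartheta-1}$ for C and 20, and $e^{-\vartheta u}$ for F. This excludes (F,A), (F,C), (F,19), and (F,20), and it proves necessity for (A,C), (A,20), (C,19), and (C,20).

For family 13, $\varphi$ is analytic on $(0,e)$, and $\varphi'(u)\to0$ as $u\uparrow e$. This excludes (13,C), (13,19), and (13,20). In total, $37+1+16+4+3=61$ combinations are excluded. □

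Part (4) removes the requirement $\vartheta_0,\vartheta_1/\vartheta_0\in\mathbb N$ of Hofert (2009, Table 1). The condition for this family is listed as unknown in Górecki et al. (2017). That the sufficient nesting condition fails between Clayton and Gumbel generators was noted by McNeil (2008), and for (F,C) by Hofert and Pham (2013).

## 4 Examples

The algorithm of McNeil (2008) requires, at each node, a random variate $V_{0,1}$ with Laplace-Stieltjes transform $e^{-V_0g}$, where $V_0\sim F_0$. For parents from A, F, or J, $V_0$ is an integer. As in Hofert (2009, Theorem 3.2), $V_{0,1}$ is then a sum of $V_0$ independent copies of a variate $W$ with transform $e^{-g}$. We describe $W$ for some of the new nodes.

### 4.1 The discrete combinations

Consider (A,F), (A,J), or (F,J) with $\kappa_0=\kappa_1$. With the notation of Section 3.1, write $\phi(z)=\sum_{n\ge1}y_nz^n$. Then $\mathbb P(W=n)=y_np^n/\phi(p)$, and the identity $z\phi''=R\phi'$ gives

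$$y_1=\phi'(0),\qquad n(n+1)y_{n+1}=\sum_{j=1}^nj\,y_j\,r_{n+1-j}.\tag{10}$$

Here $r_n$ is the sum of the coefficients of $B$ up to order $n-1$, which are available at that stage. All terms are nonnegative, so the jump heights can be precomputed without cancellation. If $\kappa_0<\kappa_1$, one first increases the parameter within the family of the parent, using the algorithms of Hofert (2009).

### 4.2 A Gumbel copula nested in a Joe copula

For (J,G) with $\vartheta_0=\vartheta_1=m\in\{2,3,\dots\}$, we have $e^{-g(t)}=1-(1-\exp(-t^{1/m}))^m$.

**Algorithm 4.1**

(1) Sample i.i.d. $E_1,\dots,E_m\sim\mathrm{Exp}(1)$ and set $D=\big(\sum_jE_j/j\big)/\sum_jE_j$.

(2) Sample independent $G_j\sim\Gamma(1+j/m,1)$, $j\in\{1,\dots,m-1\}$.

(3) Return $W=1/((mD)^mG_1\cdots G_{m-1})$.

To verify the algorithm, let $X$ be the maximum of $m$ independent standard exponential variables, so that $e^{-g(t)}=\mathbb P(X^m>t)$. By Rényi's representation, $X$ is distributed as $\sum_jE_j/j=DT$, where $T\sim\Gamma(m,1)$ is independent of $D$. Comparing Mellin transforms via Gauss's multiplication formula shows that $T^m$ is distributed as $m^mE_0G_1\cdots G_{m-1}$, with an independent $E_0\sim\mathrm{Exp}(1)$. Hence $e^{-g(t)}=\mathbb P(E_0>tW)=\mathbb E[e^{-tW}]$.

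### 4.3 A fully-nested copula with four families

Take the families A, F, J, and G with parameters $1/3$, $1$, $2$, and $2$. The first three generators have $\kappa=1/2$, so Theorems 3.2 and 3.6 show that

$$C_{\mathrm A}\big(u_1,C_{\mathrm F}(u_2,C_{\mathrm J}(u_3,C_{\mathrm G}(u_4,\dots,u_d)))\big)$$

is a copula for every $d\ge5$. Kendall's tau on the four levels is approximately $0.08$, $0.11$, $0.36$, and $0.5$. The first two nodes can be sampled via (10) and the third via Algorithm 4.1. As for nested Joe copulas, the number of summands at a Joe parent has infinite mean, and we make no claim about run times.

## 5 Conclusion

For generators of infinitely divisible distributions and a parent with $M<\infty$, a child that is more concordant than its parent can be nested after an outer power transformation. The required power is determined by the two Kendall distribution functions up to a factor of order $M+1$ and an additive constant, and this order is optimal. For the families of Ali-Mikhail-Haq, Frank, Joe, and Gumbel, an explicit power works for all infinitely divisible children at once.

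Among the ten standard families, exactly 29 ordered combinations can be nested in all dimensions. For eleven of them we obtained sufficient parameter ranges only, and their exact boundaries remain open. So does the construction of fast samplers for the general nodes of Theorem 3.3.
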